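# Bounding the Fast Iterate Can Make Schedule-Free Optimization Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedule-free spectral descent has a $\widetilde O(T^{-1/4})$ stationarity guarantee when its fast iterate happens to stay bounded. Weight decay at that iterate and projection have both been proposed as ways to ensure boundedness. We show that the guarantee survives neither. Suppose the fast iterate is kept in a ball of radius $R$, the interpolation parameter is at least $\beta>0$, and the averaging is uniform. Consider smooth nonconvex losses whose stationary points and initial sublevel set lie within radius $\rho R$. If $1-\beta<\rho<1$, every base optimizer, even a randomized one with exact gradients, has worst-case gradient norm $\Omega(1/\log T)$, already in dimension $O(\log^3T)$. The threshold is exact: a polynomial rate is possible when $\rho\le1-\beta$. For the Frank–Wolfe gap on general smooth losses with initial suboptimality $\Delta$, the minimax rate is $(1+o(1))\Delta/\log T$ for every fixed $\beta>0$, when the smaller matrix dimension lies between $\log^2T$ and $T^{o(1)}$. In contrast, for $\beta<1$ and a fixed number of rows, tuned spectral descent with weight decay at the gradient point stays bounded and attains $\widetilde O(T^{-1/4})$ on the first class of losses.

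## 1 Introduction

An anytime optimizer should keep making progress for as long as data arrives. Schedule-Free (SF) methods [1] pursue this goal by replacing learning-rate decay with averaging. A base optimizer moves a fast iterate $Z_t$, using gradients taken at a point $Y_t$ between $Z_t$ and its running average $X_t$:

$$
X_t=(1-c_t)X_{t-1}+c_tZ_t,\qquad Y_t=\beta X_t+(1-\beta)Z_t. \tag{1}
$$

The standard choices are $c_t=1/t$ and $\beta\approx0.9$.

Without constraints, this scheme can be rate-optimal on nonconvex losses. Ahn, Magakyan and Cutkosky [2] showed this for specially chosen parameters. Chae and Kim [3] showed it at $Y_t$ for standard SF-GD and SF-SGD with any $\beta<1$. A logarithmic rate appears in Brown's upper bound for the endpoint $\beta=1$ [4].

Apte, Deshpande, Kumar, Chakrabarti and Kim [5] combined (1) with spectral updates. They proved a $\widetilde O(T^{-1/4})$ rate, or $\widetilde O(T^{-1/2})$ without noise, under the assumption that $Z_t$ stays bounded. They suggest enforcing this assumption by projection, or removing it through weight decay at $Z_t$, as in their optimizer SF-NorMuon. Both changes alter the iteration that they analyze.

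Without averaging, such a change is harmless. Weight decay turns a normalized method into Frank–Wolfe on a norm ball [6, 7, 8], which converges at a polynomial rate [9]. We therefore ask:

> *How fast can a schedule-free method converge once its fast iterate is forced to stay in a ball?*

The obstacle is that the base optimizer controls only a $1-\beta$ share of $Y_t$ directly. To move farther it must wait for $X_t$, which travels a total distance $O(R\log T)$ in $T$ steps. We construct losses that require many such waits. To cover all base optimizers, we hide the construction with the random zero-chain technique of Woodworth and Srebro [10] and Carmon, Duchi, Hinder and Sidford [11]. In those works each link of the chain costs one query. In ours, each link multiplies the elapsed time by a constant factor.

Our contributions are as follows.

- We prove an $\Omega(1/\log T)$ lower bound on the gradient norm for every method with a bounded fast iterate and weights $c_t=O(1/t)$, in dimension $O(\log^3T)$ (Theorem 2.1). It holds for losses localized within any fraction $\rho\in(1-\beta,1)$ of the radius, and fails for $\rho\le1-\beta$ (Proposition 2.1).
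- For uniform averaging and moderately large matrices, we determine the minimax Frank–Wolfe gap, including its constant (Theorem 2.2).
- For a fixed number of rows and $0<\beta<1$, we show that spectral descent with decay at $Z$ attains the logarithmic rate, while decay at $Y$ attains $\widetilde O(T^{-1/4})$ on the same localized losses (Theorems 3.1 and 3.2).
- We give a quadratic and a quartic in two variables on which decay at $Z$ is slow for every admissible learning-rate and momentum schedule (Proposition 4.1).

## 2 Schedule-Free Optimization with a Bounded Fast Iterate

We work in $\mathbb R^{m\times n}$ with $r=\min\{m,n\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}\le\|\cdot\|_F\le\|\cdot\|_*$. Fix a radius $R>0$, a parameter $\beta\in(0,1]$ and weights $c_t\in[0,1]$, and let

$$\Lambda_T=\sum_{t=1}^Tc_t.$$

**Definition 2.1 (Confined method).** A confined method starts from $X_0=Y_0=Z_0=0$ and observes $f(Y_t)$ and $\nabla f(Y_t)$ at each step. For $t\ge1$ it chooses $Z_t$ with $\|Z_t\|_{\rm op}\le R$ and a number $\beta_t\in[\beta,1]$. These choices are arbitrary measurable functions of the past observations and a random seed. It then forms $X_t$ and $Y_t$ by (1), with $\beta_t$ in place of $\beta$.

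This covers any base optimizer followed by projection onto a spectral or Frobenius ball. It also covers SF-NorMuon started at the origin with $\eta\lambda<1$, for which [5, Lemma 3.1] gives $R=0.2\sqrt{mn}/\lambda$.

We use two assumptions on the loss.

**Assumption 2.1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz in the Frobenius norm, and $f(0)-\inf f\le\Delta$.

**Assumption 2.2 (Localization).** For a given $\rho\in(0,1)$, every $W$ with $\|W\|_F\ge\rho R$ satisfies

$$f(W)>f(0)\qquad\text{and}\qquad\langle\nabla f(W),W\rangle>0.$$

The second assumption rules out the trivial obstruction of a ball that is too small. All stationary points lie strictly inside the ball, and so does the whole path of gradient descent with step $1/L$.

### 2.1 A Lower Bound for Every Base Optimizer

**Theorem 2.1 (Logarithmic lower bound).** Let $1-\beta<\rho<1$. There is a constant $C=C(\beta,\rho)$ with the following property. Let $L,\Delta,R>0$, $T\ge2$, $m\ge1$ and $n\ge C(1+\Lambda_T)^2\log T$. Then there is a distribution over functions satisfying Assumptions 2.1 and 2.2 such that, for every confined method, with probability at least $1-1/T$,

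$$
\|\nabla f(W)\|_F\ \ge\ \frac{\min\{\Delta,LR^2\}}{C\,R\,(1+\Lambda_T)}\qquad\text{for all }W\in\operatorname{conv}\{Z_0,\dots,Z_T\}.
$$

In particular, the bound holds at $X_t$, $Y_t$ and $Z_t$ for all $t\le T$.

For $c_t=1/t$ we have $\Lambda_T\le\log(eT)$, so reaching gradient norm $\varepsilon$ takes $\exp(\Omega(1/\varepsilon))$ steps in the worst case. Gradient descent needs $O(\varepsilon^{-2})$ steps on the same functions.

The conclusion is the same for all weights $c_t=O(1/t)$. These include the warm-up weights of [5], which satisfy $c_t\le3/t$, and the rescaled weights of [12]. Increasing $\beta_t$ during training, as in [13, 14], does not help a confined method either. A rate of $T^{-1/4}$ requires $\Lambda_T=\Omega(T^{1/4})$.

The hard loss has one visible coordinate and a chain of hidden directions. Each new direction is revealed only when the visible coordinate has travelled to the opposite end of an interval. Both ends lie farther than $(1-\beta)R$ from the origin, so each trip forces $X_t$ to move. This explains the condition on $\rho$, which cannot be relaxed.

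**Proposition 2.1 (The threshold is exact).** Let $c_t=1/t$ and $\rho\le1-\beta$. There is a confined method that, under Assumptions 2.1 and 2.2, satisfies $\min_{t\le T}\|\nabla f(Y_t)\|_F\le2\sqrt{L\Delta/T}$ for all $T\ge1$.

**Remark 1 (Large excursions are necessary).** Any method of the form (1) started at the origin becomes confined if we freeze $Z_t$ just before it first leaves the ball. So a method can beat Theorem 2.1 only by leaving the ball. At $\beta=0.9$, this ball can be almost ten times as wide as the one in Assumption 2.2.

### 2.2 The Exact Rate for the Frank–Wolfe Gap

Without localization the constraint may be active. The appropriate stationarity measure is then the Frank–Wolfe gap

$$
\operatorname{gap}(W)=\max_{\|V\|_{\rm op}\le R}\langle\nabla f(W),W-V\rangle=R\|\nabla f(W)\|_*+\langle\nabla f(W),W\rangle.
$$

It is nonnegative on the ball. Under Assumption 2.2, separating the cases $\|W\|_F<\rho R$ and $\|W\|_F\ge\rho R$ gives

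$$
\operatorname{gap}(W)\ge(1-\rho)R\,\|\nabla f(W)\|_*\qquad\text{for all }W. \tag{2}
$$

**Theorem 2.2 (Minimax rate with its constant).** Fix $\beta\in(0,1]$ and $L,\Delta,R>0$, and let $c_t=1/t$. Let the matrix shape depend on $T$, with $\log^2T\le r\le T^{o(1)}$. Then

$$
\inf_{\text{confined methods}}\ \sup_f\ \mathbb E\min_{t\le T}\operatorname{gap}(Y_t)=(1+o(1))\frac{\Delta}{\log T},
$$

where the supremum is over all $f$ satisfying Assumption 2.1.

The leading term does not depend on $L$, $R$ or $\beta$. At $\beta=0$ one can run Frank–Wolfe itself and obtain gap $T^{-1/2+o(1)}$ [9]. Thus every fixed positive amount of interpolation incurs the full slowdown. The lower bounds are proved in Appendix A, and the upper bound in Appendix B.

## 3 Placement of Weight Decay in Long Horizon Training

We now study the spectral method of [5] with weight decay $\lambda=1/R$, constant $\beta$, weights $c_t=1/t$ and $X_0=Z_0=0$. Let $G_t$ be a conditionally unbiased estimate of $\nabla f(Y_t)$, with conditional Frobenius variance at most $\sigma^2$. Set

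$$M_0=G_0,\qquad M_t=\mu M_{t-1}+(1-\mu)G_t,\qquad S_t=-R\operatorname{polar}(M_t).$$

Here $\operatorname{polar}(U\Sigma V^\top)=UV^\top$ for a compact singular value decomposition. With learning rate $\eta_t$ and $\gamma_t=\eta_t\lambda\in[0,1]$, the two placements of weight decay are

$$\text{decay at }Z:\qquad Z_{t+1}=Z_t+\gamma_t(S_t-Z_t), \tag{3}$$

$$\text{decay at }Y:\qquad Z_{t+1}=Z_t+\gamma_t(S_t-Y_t). \tag{4}$$

In this section, asymptotic notation treats $\beta,\rho,L,\Delta,R,\sigma$ and $r$ as fixed. Nothing depends on $\max\{m,n\}$, so the bounds apply to the instances of Theorem 2.1 with any fixed $m$.

Update (3) is confined, and a constant learning rate already matches the order of the lower bound.

**Theorem 3.1 (Decay at $Z$).** Let $\beta<1$, $\gamma_t=T^{-4/5}$ and $\mu=1-T^{-1/2}$. Under Assumption 2.1, update (3) satisfies

$$\mathbb E\min_{t\le T}\operatorname{gap}(Y_t)\le(5+o(1))\,\frac{2\Delta+rLR^2}{\log T}.$$

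If Assumption 2.2 also holds, then $\mathbb E\min_{t\le T}\|\nabla f(Y_t)\|_*=O(1/\log T)$.

For decay at $Y$, Apte et al. note that a triangle-inequality estimate of the iterates diverges [5, Remark 2]. The iterates themselves are bounded.

**Lemma 3.1 (Boundedness under decay at $Y$).** Let $\beta<1$ and $\gamma_t=\gamma\in(0,1/2]$. For any norm and any sequence with $\|S_t\|\le R$, update (4) satisfies

$$\|Z_t\|\le D:=2R(1-\beta)^{-3/2}\qquad\text{for all }t.$$

This larger radius leaves room for the excursions of Remark 1, and the polynomial rate returns.

**Theorem 3.2 (Decay at $Y$).** Let $\beta<1$, $\gamma_t=T^{-3/4}$ and $\mu=1-T^{-1/2}$. Under Assumptions 2.1 and 2.2, update (4) satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(Y_t)\|_*=O(T^{-1/4}\log T).$$

If $\sigma=0$, the choice $\gamma_t=T^{-1/2}$, $\mu=0$ gives $O(T^{-1/2}\log T)$.

Hence, for $\rho>1-\beta$ and the same value of $\lambda$, the two placements are exponentially separated in worst-case iteration complexity.

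## 4 Examples in Two Dimensions

The slowdown also occurs on simple fixed losses. Take $R=1$, $W=(w_1,w_2)\in\mathbb R^{1\times2}$ and

$$f(W)=-\tfrac12\|W\|_F^2+\psi(w_2),\qquad \psi(u)=\tfrac{\kappa}{2}u^2\quad\text{or}\quad\psi(u)=\tfrac{\kappa}{12}u^4.$$

For $\kappa>0$, the minimum over the unit disc is $-\frac12$. The quadratic case is the leading-eigenvector problem with eigengap $\kappa$.

**Proposition 4.1.** Let $0<\kappa<\beta\le1$ and $c_t=1/t$. Run (3) with exact gradients, from a point $X_0=Z_0$ of the disc with positive coordinates. For all schedules $\gamma_t,\mu_t\in[0,1]$, both $f(X_t)+\frac12$ and $f(Y_t)+\frac12$ obey the lower bounds below. Without interpolation, $f(Y_t)+\frac12$ obeys the upper bounds.

| Loss | Decay at $Z$, any schedule | $\beta=0,\ \gamma_t=1,\ \mu_t=0$ |
|---|---|---|
| Quadratic | $\Omega(t^{-2\kappa/\beta})$ | $O((1-\kappa)^{2t})$ |
| Quartic | $\Omega(1/\log^2t)$ | $O(t^{-2})$ |

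The proof, in Appendix C, shows that the second coordinate of $X_t$ decreases no faster than gradient descent on $\psi$ with steps $c_t/\beta$.

## 5 Limitations

Our results concern worst cases and do not contradict the experiments of [5], in which decay at $Z$ gives SF-NorMuon its best validation loss. We do not claim that those runs lie in the regime $\rho>1-\beta$. Nor does Lemma 3.1 exclude the rising validation loss that they observe under decay at $Y$. Their convergence theorem concerns the iteration without decay or projection, and is unaffected.

Like that theorem, our upper bounds control $Y_t$ rather than $X_t$, and those for spectral descent use horizon-dependent parameters. Proposition 2.1 locates the threshold for the class of all confined methods. The particular update (3) may also be slow for some $\rho\le1-\beta$.

## 6 Conclusion

When the fast iterate is confined and the loss extends beyond a $1-\beta$ fraction of the ball, worst-case progress is limited by the sum of the averaging weights. With uniform averaging this sum is logarithmic, and no base optimizer can compensate. Moving weight decay to the gradient point removes the obstruction on localized losses. Combining that guarantee with the empirical stability of decay at the fast iterate remains open.

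## References

[1] A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled, A. Cutkosky. The road less scheduled. NeurIPS, 2024.

[2] K. Ahn, G. Magakyan, A. Cutkosky. General framework for online-to-nonconvex conversion: Schedule-free SGD is also effective for nonconvex optimization. arXiv:2411.07061.

[3] J. Chae, D. Kim. Understanding Schedule-Free methods in nonconvex optimization: Rate guarantees and escaping saddles. arXiv:2607.09167.

[4] C. Brown. Analysis of Schedule-Free nonconvex optimization. arXiv:2508.06743.

[5] A. Apte, P. Deshpande, N. Kumar, S. Chakrabarti, J. L. Kim. Anytime training with schedule-free spectral optimization. arXiv:2605.23061.

[6] S. Xie, Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML, 2024.

[7] T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, V. Cevher. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529.

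[8] M.-E. Sfyraki, J.-K. Wang. Lions and Muons: Optimization via stochastic Frank–Wolfe. Preprint, 2025.

[9] S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.

[10] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[11] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

[12] M. Song, B. Baek, K. Ahn, C. Yun. Through the river: Understanding the benefit of schedule-free methods for language model training. 2025.

[13] J. Kim, B. Shin, J. Yun, B. Baek, M. Song, C. Yun. AMUSE: Anytime Muon with stable gradient evaluation. arXiv:2605.22432.

[14] A. Defazio. ScheduleFree+: Scaling learning-rate-free & schedule-free learning to large language models. arXiv:2605.19095.

[15] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

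---

# Technical Appendices

- Appendix A proves Theorem 2.1, Proposition 2.1 and the lower bound in Theorem 2.2.
- Appendix B proves the upper bound in Theorem 2.2 and the results of Section 3.
- Appendix C proves Proposition 4.1.

## A Lower Bounds for Confined Methods

Replacing $f(W)$ by $f(RW)$ replaces $L$ by $LR^2$, multiplies gradients by $R$, and preserves $\Delta$ and the gap. We therefore take $R=1$.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

### A.1 Reusable bounds

**Lemma A.1 (Slow motion).** Let $\|U\|_*\le1$, and let $x_t,y_t,z_t$ be the inner products of $U$ with the iterates of a confined method. Then

$$1-y_t\ge\beta(1-x_t),\qquad |x_t-x_{t-1}|\le2c_t.$$

If $c_t=1/t$, then also $1-x_t\ge\frac st(1-x_s)$ for $1\le s\le t$.

*Proof.* All three sequences lie in $[-1,1]$. The first claim follows from $1-y_t=\beta_t(1-x_t)+(1-\beta_t)(1-z_t)$. The second follows from $x_t-x_{t-1}=c_t(z_t-x_{t-1})$. For the third, iterate $1-x_t\ge(1-c_t)(1-x_{t-1})$. ∎

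**Hidden directions.** Given $N$ and $\theta>0$, let $d=\lceil2\theta^{-2}\log(2NT(T+1))\rceil$. Choose $N$ disjoint blocks of $d$ columns that avoid the first column, and choose rows $i_1,\dots,i_N$.

Let $U_k$ have independent uniform entries $\pm d^{-1/2}$ in row $i_k$ and block $k$, and zeros elsewhere. These matrices are independent and orthonormal, and each has nuclear norm one. Write $v_k(W)=\langle U_k,W\rangle$.

Call a function $f$ built from $U_1,\dots,U_N$ *gated* if, for each $k\le N$, there are a closed set $\Omega_k$ and a differentiable function $f_k$, both determined by $U_1,\dots,U_{k-1}$, such that

$$f=f_k\quad\text{on the open set}\quad\{W\notin\Omega_k:\ |v_j(W)|<\theta\text{ for all }j\ge k\}. \tag{5}$$

Define the opening times by $t_0=0$ and $t_k=\min\{t\in[t_{k-1},T]:Y_t\in\Omega_k\}$, with $\min\emptyset=\infty$.

**Lemma A.2 (Hiding).** Let $f$ be gated. For every confined method, with probability at least $1-1/T$,

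$$|v_k(Z_t)|<\theta\qquad\text{for all }k\le N\text{ and }t\le\min\{t_k,T\}. \tag{6}$$

*Proof.* Consider a simulated run with the same seed. It answers the query $Y_t$ using $f_k$, where $k$ is the least index with $t_k>t$. If there is no such index, it uses $f$.

In this run, every answer given before time $t_k$ comes from $f_1,\dots,f_k$. So the event $\{t\le t_k\}$, and the value of $Z_t$ on that event, are determined by the seed and $U_1,\dots,U_{k-1}$. Each row of $Z_t$ has Euclidean norm at most one. Hoeffding's inequality therefore gives

$$\mathbb P\big(t\le t_k,\ |v_k(Z_t)|\ge\theta\big)\le2e^{-d\theta^2/2}.$$

By a union bound, the simulated run satisfies (6) with probability at least $1-1/T$.

Suppose it does, and let $k$ be the index used at time $t$. Then $t_{k-1}\le t<t_k$, so $Y_t\notin\Omega_k$. Also $|v_j(Y_t)|<\theta$ for $j\ge k$, because $Y_t\in\operatorname{conv}\{Z_0,\dots,Z_t\}$. By (5), every simulated answer is the true answer. The two runs thus coincide. ∎

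### A.2 Proof of Theorem 2.1

Set

$$\delta=\frac{\rho-1+\beta}{4},\qquad\rho_0=1-\beta+\delta,\qquad\rho_1=\rho_0+\delta,\qquad N=\Big\lfloor\frac{\Lambda_T}{\delta}\Big\rfloor+2,\qquad\tau=\frac{\delta}{6\sqrt N}.$$

Constants in this proof depend only on $\beta$ and $\rho$. Take $\theta=\tau/2$ and place all the $U_k$ in the first row. Since $\Lambda_T\le T$, this needs $1+Nd=O((1+\Lambda_T)^2\log T)$ columns.

**Construction.** Fix smooth functions on $\mathbb R$ with the following properties.

- $\varphi$ is nonincreasing with values in $[0,4]$. Its derivative is $-1$ on $[-1,1]$ and vanishes outside $[-2,2]$.
- $B$ is nonnegative and supported in $[-2,2]$, with $B'=1$ on $[-1,1]$.
- $A$ is nondecreasing, vanishes on $[-\frac12,\frac12]$ and is constant on $[3,\infty)$. On $(-\infty,-1]\cup[1,2]$ it has $A'=1+2\|B'\|_\infty$.

Let $\Gamma(u)=\chi(1+(u-\rho_0)/\delta)$, so that $\Gamma=0$ for $u\le\rho_0$ and $\Gamma=1$ for $u\ge\rho_1$. For $a\in\mathbb R$ and $w\in\mathbb R^N$, put $w_0=2$, $w_{N+1}=0$ and

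$$u_k=(-1)^ka,\qquad b_k=\chi(w_{k+1})+\chi(w_{k-1})\Gamma(u_k)\in[0,2].$$

Define

$$F(a,w)=\varphi(u_1)-\sum_{k=1}^N\Big\{\chi(w_k)\big[4+\varphi(u_k)-\varphi(u_{k+1})\big]+A(w_k)+b_kB(w_k)\Big\}.$$

For a matrix $W$, let $a=W_{11}$ and $w_k=v_k(W)/\tau$, and write $\Phi(W)=F(a,w)$. Let $W'$ be $W$ with its $(1,1)$ entry set to zero. The unscaled loss is

$$\bar f(W)=\Phi(W)+\frac K2\operatorname{dist}_F(W,\mathcal C)^2,\qquad\mathcal C=\{W:\ |a|\le\rho_1,\ \|W'\|_F\le\delta\},$$

with $K$ chosen in Step 1.

Write $\partial_k$ for the derivative in $w_k$. Every term of $-\partial_kF$ that contains $\chi'(w_k)$ is nonnegative. Hence $-\partial_kF\ge A'(w_k)+b_kB'(w_k)$, and so

$$
-\partial_kF\ \ge\ \begin{cases}1,& w_k\le-1\ \text{ or }\ 1\le w_k\le2,\\ b_k,&|w_k|<1,\\ 0,&w_k>2,\end{cases}
\qquad\text{and}\qquad\partial_kF=0\ \text{ for }w_k\ge3. \tag{7}
$$

In particular,

$$w_k\,\partial_kF\ge-3|\partial_kF|. \tag{8}$$

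**Step 1: smoothness and localization.** There is a constant $C_1$ such that

$$\Phi(0)-\inf\Phi\le C_1N,\qquad\langle\nabla\Phi(W),W\rangle\ge-C_1N,\qquad\|\nabla^2\Phi\|\le C_1N.$$

The first bound holds because each summand in $F$ is bounded above. The second follows from (8), since $\partial_kF=O(1)$, while $\partial_aF$ is $O(N)$ and vanishes for $|a|>2$.

For the third, note that $\partial_a^2F=O(N)$ and $\partial_a\partial_kF=O(1)$. The Hessian in $w$ is tridiagonal with bounded entries. Since $1/\tau=O(\sqrt N)$, each block of $\nabla^2\Phi$ has norm $O(N)$.

Take $K=4C_1N/\delta^2$. As $\mathcal C$ is convex and contains $0$, the gradient of $\bar f$ is $O(N)$-Lipschitz and $\bar f(0)-\inf\bar f\le C_1N$.

If $\|W\|_F\ge\rho$, then $\operatorname{dist}_F(W,\mathcal C)\ge\rho-\rho_1-\delta=\delta$. The projection $\Pi$ onto $\mathcal C$ satisfies $\langle W-\Pi W,W\rangle\ge\|W-\Pi W\|_F^2$. Therefore

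$$\bar f(W)-\bar f(0)\ge C_1N>0,\qquad\langle\nabla\bar f(W),W\rangle\ge3C_1N>0.$$

So $f=\varepsilon\bar f$ satisfies Assumptions 2.1 and 2.2, where $\varepsilon=\min\{\Delta,L\}/(C_2N)$ for a suitable constant $C_2$.

**Step 2: large gradients before the end of the chain.** We claim that

$$\|W\|_{\rm op}\le1\ \text{ and }\ |w_N|<\tfrac12\quad\Longrightarrow\quad\|\nabla\bar f(W)\|_F\ge1. \tag{9}$$

*Case 1: some $|\partial_kF|\ge1$.* The $W'$-component of $\nabla\bar f$ is $g'+\nu W'$, where $g'=\tau^{-1}\sum_k\partial_kF\,U_k$ and $\nu\ge0$. Moreover, $\nu=0$ unless $\|W'\|_F>\delta$. By (8) and Cauchy–Schwarz,

$$\langle g',W'\rangle=\sum_kw_k\partial_kF\ge-3\sqrt N\,\tau\|g'\|_F=-\tfrac\delta2\|g'\|_F.$$

It follows that

$$\|g'+\nu W'\|_F^2\ge\|g'\|_F^2-\nu\|g'\|_F\|W'\|_F+\nu^2\|W'\|_F^2\ge\tfrac34\|g'\|_F^2\ge\frac{3}{4\tau^2}\ge1.$$

*Case 2: all $|\partial_kF|<1$.* By (7), each index is either *on*, meaning $w_k>2$, or *off*, meaning $|w_k|<1$. Every off index has $b_k<1$, so it cannot be followed by an on index. Since $N$ is off, the on indices are exactly $1,\dots,k-1$ for some $k\le N$. For this $k$ we have $\Gamma(u_k)=b_k<1$, and hence $-1\le u_k<\rho_1$.

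Now hold $w$ fixed. We have $B(w_j)=0$ for $j<k$ and $b_j=0$ for $j>k$. The $\varphi$-terms telescope, leaving

$$F(a,w)=\varphi(u_k)-B(w_k)\Gamma(u_k)+\text{const}.$$

Its derivative in $u_k$ is at most $-1$. The derivative of the penalty in $u_k$ is nonpositive, because $u_k<\rho_1$. This proves (9).

**Step 3: the last gate stays closed.** Let $\Omega_k=\{u_k\ge\rho_0\}$. On the set in (5), the summands of $F$ with index at least $k$ vanish, as does the term $\chi(w_k)$ in $b_{k-1}$. So $F$ is unchanged there if $w_k,\dots,w_N$ are replaced by zero. The penalty does not involve the $U_j$. Thus $f$ is gated.

If $t_k\le T$, Lemma A.1 with $U=(-1)^ke_1e_1^\top$ gives

$$(-1)^k(X_{t_k})_{11}\ge1-\frac{1-\rho_0}{\beta}=\frac\delta\beta\ge\delta.$$

Between consecutive opening times, this entry of $X_t$ therefore moves by at least $2\delta$. By Lemma A.1 again, $\sum_{t_k<t\le t_{k+1}}c_t\ge\delta$. If $t_N\le T$, summing gives $(N-1)\delta\le\Lambda_T$, contrary to the choice of $N$. Hence $t_N=\infty$.

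By Lemma A.2, with probability at least $1-1/T$, all of $Z_0,\dots,Z_T$ satisfy the hypothesis of (9). So does their convex hull, and $\|\nabla f\|_F\ge\varepsilon$ there. Since $N=O(1+\Lambda_T)$, the theorem follows. ∎

### A.3 Proof of Proposition 2.1

Let $Q_1=0$ and $Q_{k+1}=Q_k-\nabla f(Q_k)/L$. Each step decreases $f$ by at least $\|\nabla f(Q_k)\|_F^2/(2L)$. Assumption 2.2 then gives $\|Q_k\|_F<\rho\le1-\beta$. Choose $\beta_t=\beta$ and

$$Z_{2k-1}=\frac{Q_k}{1-\beta+\beta/(2k-1)},\qquad Z_{2k}=-Z_{2k-1}.$$

These points lie in the unit ball. We have $X_{2k}=0$ and $X_{2k-1}=Z_{2k-1}/(2k-1)$, so $Y_{2k-1}=Q_k$. By time $T$ the method has queried at least $T/2$ of the points $Q_k$. Summing the decreases shows that one of them has squared gradient norm at most $4L\Delta/T$. ∎

### A.4 The lower bound in Theorem 2.2

For large $T$, set

$$\delta=(\log T)^{-1/3},\qquad\ell=\log\frac{\beta}{4\delta},\qquad N=\Big\lfloor\frac{\log T}{\ell}\Big\rfloor+3,\qquad\varepsilon=\frac{\Delta}{N\log(5/\delta)}.$$

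Since $\ell/\log(5/\delta)\to1$, we have $\varepsilon=(1+o(1))\Delta/\log T$. Take $\theta=\frac12$ and place the $U_k$ in distinct rows. They fit, because $Nd=o(\log^2T)$.

**Construction.** Let $p$ be the continuous function that equals $\varepsilon/(1-u)$ on $[-1,1-\delta]$, vanishes outside $[-2,1]$, and is affine on the two remaining intervals. Let $\Psi(u)=\int_{-\infty}^up$. Then

$$0\le\Psi\le\varepsilon\big(\log(2/\delta)+\tfrac34\big)\le\Delta/N.$$

Redefine $\Gamma(u)=\chi(2+(u-1+\delta)/\delta)$, which is $0$ for $u\le1-2\delta$ and $1$ for $u\ge1-\delta$. With $v_0=1$ and $v_k=v_k(W)$, let

$$f(W)=F(v)=-\sum_{k=1}^N\Gamma(v_{k-1})\Psi(v_k).$$

Then $-\Delta\le f\le0$. Each $\partial_kF$ depends on at most three adjacent coordinates, with Lipschitz constant $O(\Delta/(N\delta^2))=o(1)$. So Assumption 2.1 holds for large $T$.

**The gap is large.** Suppose $\|W\|_{\rm op}\le1$ and $|v_N|<\frac12$. The $U_k$ have disjoint rows and columns, and every $\partial_kF$ is nonpositive. Hence

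$$\operatorname{gap}(W)=\sum_k|\partial_kF|\,(1-v_k),$$

and every term is nonnegative. Let $k$ be the first index with $v_k\le1-\delta$. Then $\Gamma(v_{k-1})=1$, so $|\partial_kF|\ge\varepsilon/(1-v_k)$. Thus $\operatorname{gap}(W)\ge\varepsilon$.

**The last gate stays closed.** Take $\Omega_1=\mathbb R^{m\times n}$ and $\Omega_k=\{v_{k-1}\ge1-2\delta\}$ for $k\ge2$. On the set in (5), all summands with index at least $k$ vanish, so $f$ is gated. Also $t_2\ge1$, because $Y_0=0$.

Work on the event (6). Let $2\le k<N$ and suppose $t_{k+1}\le T$. Then $v_k(X_{t_k})<\frac12$, and Lemma A.1 gives

$$2\delta\ge1-v_k(Y_{t_{k+1}})\ge\frac\beta2\cdot\frac{t_k}{t_{k+1}}.$$

So $t_{k+1}\ge e^\ell t_k$. Since $e^{(N-2)\ell}>T$, we conclude that $t_N=\infty$.

Therefore $\min_{t\le T}\operatorname{gap}(Y_t)\ge\varepsilon$ on an event of probability at least $1-1/T$. The gap is nonnegative otherwise. Averaging over the $U_k$ shows that some $f$ has expected minimum gap at least $(1-1/T)\varepsilon$. ∎

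## B Convergence of Spectral Descent with Weight Decay

We return to general $R$. Write

$$g_t=\nabla f(Y_t),\qquad e_t=\|g_t-M_t\|_*,\qquad h_t=(1-\beta+\beta c_{t+1})\gamma_t.$$

### B.1 Reusable identities and bounds

The estimates (10)–(12) are standard; compare [5, Appendix C] and [15].

**Increments.** From (1),

$$Y_{t+1}-Y_t=(1-\beta+\beta c_{t+1})(Z_{t+1}-Z_t)+c_{t+1}(Z_t-Y_t). \tag{10}$$

If every increment of $Z$ has norm at most $v$, the same holds for $X$ and $Y$. Indeed, $\|Z_{t+1}-X_t\|\le(t+1)v$ and $c_{t+1}=1/(t+1)$.

**Alignment.** The matrix $S_t$ minimizes $\langle M_t,\cdot\rangle$ over the spectral ball of radius $R$. So for $\|V\|_{\rm op}\le R$,

$$\langle g_t,S_t-V\rangle\le2Re_t,\qquad\text{and hence}\qquad\langle g_t,S_t-Y_t\rangle\le-\operatorname{gap}(Y_t)+2Re_t. \tag{11}$$

**Tracking.** If $\|Y_{s+1}-Y_s\|_{\rm op}\le v$ for all $s$, then

$$\mathbb E e_t\le\sqrt r\,\sigma\big(\mu^t+\sqrt{1-\mu}\big)+\frac{rLv}{1-\mu}. \tag{12}$$

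To see this, unroll the momentum recursion:

$$g_t-M_t=\mu^t(g_0-G_0)+(1-\mu)\sum_{s=1}^t\mu^{t-s}(g_s-G_s)+\sum_{s=1}^t\mu^{t-s+1}(g_s-g_{s-1}).$$

The middle term is a sum of martingale differences, with second moment at most $(1-\mu)\sigma^2$. Each gradient difference has Frobenius norm at most $L\sqrt r\,v$. Now use $\|\cdot\|_*\le\sqrt r\,\|\cdot\|_F$.

### B.2 Weight decay at $Z$

**Lemma B.1.** For update (3), if $h_t\ge c_{t+1}$, then

$$c_{t+1}\operatorname{gap}(Y_t)\le f(Y_t)-f(Y_{t+1})+2Rh_te_t+2rLR^2h_t^2. \tag{13}$$

*Proof.* By (10),

$$Y_{t+1}-Y_t=c_{t+1}(S_t-Y_t)+(h_t-c_{t+1})(S_t-Z_t).$$

Both coefficients are nonnegative and all three points lie in the ball. So the increment has spectral norm at most $2Rh_t$. Apply (11) to each term, and then use smoothness. ∎

We will sum (13) over $t_*\le t<T$. Let $H=\sum_{t=t_*}^{T-1}1/(t+1)$.

**The upper bound in Theorem 2.2.** Let $q=r\log^2T$, $t_*=\lceil q^4\rceil$ and $\mu=1-q^{-2}$. Run (3) with $\gamma_t=0$ for $t<t_*$, and

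$$\gamma_t=\frac{c_{t+1}}{1-\beta+\beta c_{t+1}}\le1\qquad\text{for }t\ge t_*.$$

Then $Y_{t_*}=0$, and $h_t=c_{t+1}$ from that time on. Applying (12) with $v=2R/t_*$ gives $\mathbb Ee_t=O(1/\log^2T)$ for $t\ge t_*$, uniformly in $r$. Summing (13) and dividing by $H$,

$$\mathbb E\min_{t\le T}\operatorname{gap}(Y_t)\le\frac\Delta H+O\Big(\frac1{\log^2T}\Big)+\frac{2rLR^2}{t_*}.$$

Since $t_*=T^{o(1)}$, we have $H=(1-o(1))\log T$. The right side is therefore $(1+o(1))\Delta/\log T$. This argument allows any fixed noise level $\sigma$. ∎

**Proof of Theorem 3.1.** Let $\gamma=T^{-4/5}$ and $t_*=\lceil1/((1-\beta)\gamma)\rceil$. For $t\ge t_*$ we have $c_{t+1}\le h_t\le\gamma$. Also $H=(\frac15-o(1))\log T$.

By (12) with $v=2R\gamma$, we have $\mathbb Ee_t=O(T^{-1/4})$ for $t\ge t_*$. The expected error terms in (13) therefore sum to $O(T^{3/4}\gamma+T\gamma^2)=o(1)$.

Assumption 2.1 gives $\|\nabla f(0)\|_F^2\le2L\Delta$. Since $\|Y_{t_*}\|_F\le\sqrt rR$,

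$$f(Y_{t_*})-\inf f\le\Delta+R\sqrt{2rL\Delta}+\tfrac12rLR^2\le2\Delta+rLR^2.$$

Summing (13) proves the first claim, and (2) gives the second. ∎

### B.3 Weight decay at $Y$

**Proof of Lemma 3.1.** Apply a linear functional of dual norm one. We obtain scalars with $z_{t+1}=z_t+\gamma(s_t-y_t)$ and $|s_t|\le R$. Since $\gamma\le\frac12$,

$$\gamma^2(s_t-y_t)^2\le\gamma\big(R^2+(1-\beta)z_t^2+\beta x_t^2\big).$$

Expanding $z_{t+1}^2$ then gives

$$z_{t+1}^2\le z_t^2+\gamma\big[R^2+2R|z_t|-(1-\beta)z_t^2\big]+\beta\gamma\,(x_t^2-2z_tx_t).$$

The square bracket is at most $2R^2/(1-\beta)$. For $t\ge1$ we have $z_t=tx_t-(t-1)x_{t-1}$, so

$$x_t^2-2z_tx_t\le(t-1)x_{t-1}^2-tx_t^2.$$

Sum from $1$ to $t$ and use $z_1^2\le\gamma^2R^2$. This yields $\beta\gamma tx_t^2\le3\gamma tR^2/(1-\beta)$, and hence $\beta|x_t|\le R\sqrt{3\beta/(1-\beta)}$.

Finally, $z_{t+1}$ is a convex combination of $z_t$ and $(s_t-\beta x_t)/(1-\beta)$. By induction and Cauchy–Schwarz,

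$$|z_t|\le R\,\frac{\sqrt{1-\beta}+\sqrt{3\beta}}{(1-\beta)^{3/2}}\le\frac{2R}{(1-\beta)^{3/2}}.\qquad∎$$

**Proof of Theorem 3.2.** Take $T\ge4$, so that $\gamma\le\frac12$. By Lemma 3.1, all iterates have spectral norm at most $D$, and their increments have norm at most $v=2D\gamma$. Also $\|g_t\|_*\le\bar G:=\sqrt{2rL\Delta}+rLD$.

By (10), $Y_{t+1}-Y_t=h_t(S_t-Y_t)+c_{t+1}(Z_t-Y_t)$. Smoothness and (11) give

$$h_t\operatorname{gap}(Y_t)\le f(Y_t)-f(Y_{t+1})+2R\gamma e_t+\frac{2\bar GD}{t+1}+2rLD^2\gamma^2.$$

Use (2) and $h_t\ge(1-\beta)\gamma$, and sum over $t<T$:

$$\frac{(1-\beta)(1-\rho)R}{T}\sum_{t<T}\mathbb E\|g_t\|_*\le\frac{\Delta+2\bar GD\log(eT)}{\gamma T}+\frac{2R}{T}\sum_{t<T}\mathbb Ee_t+2rLD^2\gamma.$$

By (12), the average of $\mathbb Ee_t$ is $O(T^{-1/4})$ for the first parameter choice and $O(T^{-1/2})$ for the second. Both claims follow. ∎

## C Proof of Proposition 4.1

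In both cases $\psi$ is even and $0\le\psi''<\beta$ on $[-1,1]$. Thus $u-\psi'(u)$ is odd and nondecreasing there, with absolute value at most $|u|$. Since $-\nabla f(W)=(w_1,\,w_2-\psi'(w_2))$, we have $\|M_t\|_F\le1$.

**A comparison sequence.** Let $x_t,y_t,z_t$ be the second coordinates of the iterates. The function $\zeta(u)=u-\psi'(u)/\beta$ is nondecreasing on $[0,1]$, with $0\le\zeta(u)\le u$. Define

$$\xi_0=x_0,\qquad\xi_{t+1}=(1-c_{t+1})\xi_t+c_{t+1}\zeta(\xi_t)=\xi_t-\frac{c_{t+1}}{\beta}\psi'(\xi_t).$$

This sequence is positive and nonincreasing. We claim that $x_t\ge\xi_t$ and $z_t\ge\zeta(\xi_t)$ for all $t$.

The claim holds at $t=0$. Suppose it holds up to time $t$. Then for every $s\le t$,

$$y_s\ge\bar y:=\beta\xi_t+(1-\beta)\zeta(\xi_t)\in[\beta\xi_t,\xi_t].$$

By monotonicity,

$$y_s-\psi'(y_s)\ge\bar y-\psi'(\bar y)\ge\bar y-\psi'(\xi_t)=\zeta(\xi_t).$$

The second coordinate of $-M_t$ is a convex combination of these numbers, so it is at least $\zeta(\xi_t)>0$. Dividing by $\|M_t\|_F\le1$ shows that the same bound holds for $S_t$. Hence $z_{t+1}\ge\zeta(\xi_t)\ge\zeta(\xi_{t+1})$ and $x_{t+1}\ge\xi_{t+1}$. This proves the claim, and so

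$$f(X_t)+\tfrac12\ge\psi(\xi_t),\qquad f(Y_t)+\tfrac12\ge\psi(\beta\xi_t).$$

**Lower bounds.** For the quadratic, put $\nu=\kappa/\beta<1$. Bernoulli's inequality gives $1-\nu/s\ge(1-1/s)^\nu$, so

$$\xi_t=\xi_0\prod_{s=1}^t(1-\nu/s)\ge\xi_0(1-\nu)\,t^{-\nu}.$$

For the quartic, $\xi_{t+1}\ge\xi_t(1-c_{t+1}\xi_t^2/3)$. Since $(1-u)^{-2}\le1+4u$ on $[0,\frac13]$, we obtain $\xi_t^{-2}\le\xi_0^{-2}+\frac43\log(et)$. Substituting into $\psi$ gives both lower bounds.

**Upper bounds.** With $\beta=0$, $\gamma_t=1$ and $\mu_t=0$, the iteration is $Y_{t+1}=-\nabla f(Y_t)/\|\nabla f(Y_t)\|_F$. Let $k_t>0$ be the ratio of the second coordinate of $Y_t$ to the first. Then $k_{t+1}=k_t(1-\psi'(y_t)/y_t)$.

For $t\ge1$ the iterate lies on the unit circle. So $f(Y_t)+\frac12=\psi(y_t)$ and $k_t^2/(1+k_0^2)\le y_t^2\le k_t^2$.

For the quadratic, $k_t=(1-\kappa)^tk_0$. For the quartic and $t\ge1$,

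$$k_{t+1}^{-2}\ge k_t^{-2}+\frac{2\kappa}{3(1+k_0^2)},$$

so $k_t^2=O(1/t)$. Both upper bounds follow. ∎
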